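# Doppler-only tracking without a motion model: How many receivers does the possibilistic Bernoulli filter need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possibilistic Bernoulli filter can be run with no information about target dynamics, in which case each scan has to determine the target state by itself. This paper finds how many multi-static Doppler receivers are then needed to locate *every* target in a bounded region, assuming one transmitter, no false detections, and speeds bounded above and away from zero. A worst-case error proportional to the noise level $\sigma$ requires exactly four receivers in the plane and exactly eight in space. Explicit layouts of these sizes are free of ghost solutions on an entire half-plane and half-space. In space, six receivers always produce ghosts, and so does almost every layout of seven. The best worst-case error with seven is of order $\sigma^{1/3}$, and it is attained by an exceptional layout.

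*Keywords:* Target tracking; Possibility functions; Multi-static Doppler; Identifiability; Sensor placement.

## 1. Introduction

Possibility functions allow a filter to be specified when its models are only partly known. Ristic, Houssineau and Arulampalam [1] derived the possibilistic Bernoulli filter (PBF) on this basis. They applied it to a network of five Doppler receivers, with an imprecise probability of detection and a nearly constant velocity motion model. The framework also permits the motion model to be dropped, since the constant function one is a valid transitional possibility function. It is natural to ask how many receivers the filter then needs.

Receiver counts for Doppler-only localisation have been studied for a given target state. Shames et al. [2] state that, in the plane, four generically placed sensors give finitely many solutions and five give a unique one. In space, six receivers are necessary for a nonsingular Fisher information matrix [3], and the candidate solutions can be computed by homotopy continuation [4]. Such results leave room for a null set of ambiguous states. Possibility theory gives no licence to discard that set, because under total ignorance each single state has possibility one. The relevant requirement is therefore uniqueness for every moving target. Boutin and Kemper [5] studied the corresponding requirement for pseudo-range positioning, but it appears not to have been studied for Doppler networks.

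The closest mathematical work is Harrison's study [6] of *totally nonparallel* immersions, whose tangent spaces at distinct points share no direction; it builds on [7]. A Doppler network is unambiguous exactly when its vector of bistatic ranges is such an immersion. Two of our lower bounds follow from this observation and from obstructions recorded in [6]. Existence results for general immersions do not transfer, because a network has only finitely many design parameters.

In this paper we determine the best order of the worst-case error of the PBF for every number of receivers, with one transmitter and no false detections. Four receivers in the plane and eight in space are necessary and sufficient for an error proportional to the noise level. Seven receivers in space obey a sharp cube-root law. We also show that eight is the exact minimum for a network on flat ground to be unambiguous in the whole airspace above it.

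Sec. 2 recalls the model. Sec. 3 states the main theorem and the lower bounds, Sec. 4 presents the layouts, and Sec. 5 concludes. The derivations are collected in Appendix A.

## 2. Background

### 2.1 The multi-static Doppler model

The target state is $x=(p,v)$, with position $p\in\mathbb R^n$, velocity $v\in\mathbb R^n$ and $n\in\{2,3\}$. A *network* consists of a transmitter $t$ and receivers $r_1,\dots,r_M$. These points are its *sites*, and their set is denoted $\Sigma$. A receiver may coincide with the transmitter. Omitting the constant factor $-f_c/c$ of [1], the bistatic ranges and the vector of Doppler shifts are

$$B_i(p)=|p-r_i|+|p-t|,\qquad h(p,v)=DB(p)\,v\in\mathbb R^M. \tag{1}$$

The surveillance region $\Omega$ is compact, has non-empty interior and contains no site. A stationary target produces zero shifts wherever it is, so we fix $0<v_{\min}<v_{\max}$ and put

$$\mathcal X=\Omega\times\{|v|\le v_{\max}\},\qquad \mathcal X_*=\{(p,v)\in\mathcal X:|v|\ge v_{\min}\}.$$

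The filter works on $\mathcal X$, while the true state lies in $\mathcal X_*$.

### 2.2 The PBF under total ignorance of the dynamics

Let the transitional and birth possibility functions both equal one. The prediction step of [1] then gives $\pi_{k|k-1}\equiv1$. Assume that there are no false detections and that the likelihoods are Gaussian possibility functions with variance $\sigma^2$. If receiver $i$ reports $z_i$, the posterior spatial possibility function is

$$\pi_{k|k}(x)=\frac{\exp(-|z-h(x)|^2/2\sigma^2)}{\sup_{x'\in\mathcal X}\exp(-|z-h(x')|^2/2\sigma^2)}. \tag{2}$$

The closed-form multi-sensor update in [1] divides by a product of per-sensor suprema. We divide by the supremum of the product, as normalisation requires; the two versions differ by a factor independent of $x$.

A receiver that misses the target contributes a constant factor, whatever interval is assumed for its probability of detection. Thus $M$ counts the receivers that detect the target.

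## 3. Formulation of the resolution limits

### 3.1 Ghost pairs and the worst-case error

A *ghost pair* consists of two distinct states, not both stationary, with the same value of $h$. A network *resolves* a set $U$ if no ghost pair has both positions in $U$. Open sets are understood to be non-empty and free of sites.

Fix a level $\alpha\in(0,1)$ and a noise bound $\kappa\ge0$. The *worst-case error* of the PBF is

$$W(\sigma)=\sup\{|x-x_*|:\ x_*\in\mathcal X_*,\ |z-h(x_*)|\le\kappa\sigma,\ x\in\mathcal X,\ \pi_{k|k}(x)\ge\alpha\}.$$

It is controlled by the modulus

$$\omega(s)=\sup\{|x-x'|:\ x\in\mathcal X_*,\ x'\in\mathcal X,\ |h(x)-h(x')|\le s\}.$$

Indeed, with $c_\alpha=\sqrt{2\log(1/\alpha)}$,

$$\omega(c_\alpha\sigma)\le W(\sigma)\le\omega\big((2\kappa+c_\alpha)\sigma\big). \tag{3}$$

For the left inequality, take $z=h(x_*)$. For the right one, note that $\pi_{k|k}(x)\ge\alpha$ implies $|z-h(x)|^2\le(\kappa^2+c_\alpha^2)\sigma^2$.

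The velocities in a ghost pair can be scaled together until the larger speed is $v_{\max}$. Hence $\inf_\sigma W(\sigma)>0$ for any network that does not resolve $\Omega$. Also, since $h$ is smooth, no network achieves $W(\sigma)=o(\sigma)$.

### 3.2 The number of receivers

**Theorem 1.** *In the model of Sec. 2, fix $\Omega,v_{\min},v_{\max},\alpha,\kappa$ and let $\sigma\to0$. Constants may depend on these data and on the network.*

1. *In the plane, every network with $M\le3$ has $\inf_\sigma W(\sigma)>0$, and some network with $M=4$ has $W(\sigma)=O(\sigma)$.*
2. *In space, every network with $M\le6$ has $\inf_\sigma W(\sigma)>0$, and some network with $M=8$ has $W(\sigma)=O(\sigma)$.*
3. *In space, every network with $M=7$ has $W(\sigma)\ge c\,\sigma^{1/3}$ for some $c>0$, and some network with $M=7$ has $W(\sigma)=O(\sigma^{1/3})$.*

The upper bounds are obtained in Sec. 4. The lower bounds follow from (3) and the next two propositions (see A.1).

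**Proposition 1.** *If $n=2$ and $M\le3$, or $n=3$ and $M\le6$, the network resolves no open set.*

**Proposition 2.** *Let $n=3$ and $M=7$. For every $p\notin\Sigma$ there is $v\ne0$ such that $Dh(p,v)$ is not injective. Moreover, $\omega(s)\ge c\,s^{1/3}$ for some $c>0$ and all small $s$.*

Thus, with seven receivers, every position admits a heading at which the Fisher information matrix is singular. The case $M=6$ of Proposition 1 is an instance of [6, Cor. 1.10]. Proposition 2 rests on the classical non-existence of a nonsingular symmetric bilinear map $\mathbb R^3\times\mathbb R^3\to\mathbb R^4$, which goes back to Hopf and underlies [6, Cor. 1.15]. Short proofs of both facts are included.

## 4. Application: placement of the receivers

### 4.1 Ground networks

A *ground network* has all its sites in a hyperplane $G\cong\mathbb R^{n-1}$. It cannot distinguish a state from its mirror image in $G$, so we consider positions in one open half-space $\mathbb H$ bounded by $G$.

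Let $\mathcal A$ be the space of affine functions on $G$. We encode a state by two functions of $r\in G$:

$$Q(r)=|p-r|^2,\qquad \ell(r)=v\cdot(p-r).$$

This is a diffeomorphism from $\mathbb H\times\mathbb R^n$ onto the pairs $(Q,\ell)$ with $Q\in|r|^2+\mathcal A$ strictly positive and $\ell\in\mathcal A$. The target is stationary exactly when $\ell=0$. In these coordinates

$$h_i=f(r_i)+f(t),\qquad f=\ell/\sqrt Q. \tag{4}$$

For $m,a\in\mathcal A$, the derivative of $f$ in the direction $(\dot Q,\dot\ell)=(2m,a)$ is

$$\dot f=(aQ-m\ell)/Q^{3/2}. \tag{5}$$

For $n=3$, let $\mathcal P$ be the space of polynomials of degree at most two on $G$. The numerator in (5) belongs to the eight-dimensional space of *circular cubics*, $\mathcal C=|r|^2\mathcal A+\mathcal P$.

### 4.2 Four receivers in the plane and eight in space

**Theorem 2.** *Let $n=2$. Place the transmitter and four distinct receivers on a line $G$, with all receivers on one side of the transmitter. The network resolves $\mathbb H$, and $Dh(p,v)$ is injective for all $p\in\mathbb H$ and $v\ne0$.*

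**Theorem 3.** *Let $n=3$, and let $L_1,L_2\subset G$ be distinct lines through the transmitter. Place four distinct receivers on $L_1$, on one side of the transmitter, three distinct receivers on $L_2\setminus\{t\}$, and one in $G\setminus(L_1\cup L_2)$. The network resolves $\mathbb H$, and $Dh(p,v)$ is injective for all $p\in\mathbb H$ and $v\ne0$.*

The proofs are in A.2. In both cases $\omega(s)=O(s)$ for every compact $\Omega\subset\mathbb H$. Otherwise there would be sequences $x_j\in\mathcal X_*$ and $x_j'\in\mathcal X$, with $x_j\ne x_j'$, such that $|h(x_j)-h(x_j')|=o(|x_j-x_j'|)$. Along a subsequence they converge, and the limits agree because there are no ghost pairs. A limit direction of $x_j-x_j'$ then lies in the kernel of $Dh$, a contradiction. Choosing $G$ so that $\Omega\subset\mathbb H$ gives the upper bounds in parts 1 and 2 of Theorem 1.

**Example.** Suppose the five receivers of [1] are moved to distinct points of a ray starting at the transmitter. Then any four of them determine every moving target on a given side of that line, so any one detection may be missed. In space, Theorem 3 applies to a transmitter at $(0,0)$ and receivers at the ground points $(1,0)$, $(2,0)$, $(3,0)$, $(4,0)$, $(0,1)$, $(0,2)$, $(0,3)$, $(1,1)$. ∎

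### 4.3 Seven receivers in space

Seven receivers supply one more equation than there are unknowns. Nevertheless, they almost always have ghosts in every region, however small (see A.3).

**Theorem 4.** *Let $n=3$ and $M=7$.*

1. *For Lebesgue-almost every $(t,r_1,\dots,r_7)\in\mathbb R^{24}$, the network resolves no open set.*
2. *If a ground network resolves an open subset of $\mathbb H$, then one receiver coincides with the transmitter, and the seven receivers are the common zeros of two coprime circular cubics.*
3. *No ground network resolves $\mathbb H$.*

By part 3, the number eight in Theorem 3 is minimal among ground networks, even for noiseless measurements. Part 2 indicates where to look for an exception. Identify $G$ with $\mathbb C$, and define the *pinwheel network* by $t=0$ and the receivers

$$0,\qquad 2e^{i(2\pi j/3+\pi/36)},\qquad \tfrac12e^{i(2\pi j/3-\pi/36)},\qquad j=0,1,2. \tag{6}$$

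These are the centre and the vertices of two concentric equilateral triangles, turned by $10^\circ$ relative to each other.

**Theorem 5.** *For the pinwheel network there are a closed ball $\Omega\subset\mathbb H$ about $(0,0,1)$ and a constant $c>0$ such that*

$$|h(x)-h(x')|\ge c\,|x-x'|^3\qquad(x\in\mathcal X_*,\ x'\in\mathcal X).$$

The proof is in A.4. Translating or dilating the sites and the target position together leaves $h$ unchanged, so the ball can be made to contain any bounded region. With (3), this completes the proof of Theorem 1.

The range map of (6) is thus a totally nonparallel immersion of a three-dimensional ball in $\mathbb R^7$, a case left open in [6]. What matters here is that it consists of ranges and attains the optimal exponent. By Theorem 4, almost every perturbation of the sites creates ghosts, so the layout of Theorem 3 is the one of practical interest.

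## 5. Summary

With one transmitter, no motion model and no false detections, the PBF needs exactly four receivers in the plane and eight in space for a worst-case error of order $\sigma$. In space, seven receivers achieve at best order $\sigma^{1/3}$, and almost all seven-receiver layouts are ambiguous in every region.

The lower bounds concern a single scan, and do not apply when a motion model links several scans. We have not estimated the radius of the ball in Theorem 5. It also remains open whether a seven-receiver network with non-coplanar sites can resolve an open set.

## Appendix A. Derivations

### A.1 Derivation of the lower bounds in Sec. 3.2

**Proof of Proposition 1.** If $p\ne p'$ and the $M\times2n$ matrix $[DB(p),DB(p')]$ has a non-zero kernel, there is a ghost pair at these positions. This is automatic when $M<2n$. When $n=3$ and $M=6$, the determinant changes sign on exchanging $p$ and $p'$. The ordered pairs of distinct points in a ball form a connected set, so the determinant vanishes at one of them. ∎

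Now let $n=3$ and $M=7$, and suppose that $DB(p)$ is injective. Choose a linear map $N:\mathbb R^7\to\mathbb R^4$ whose kernel is the image of $DB(p)$. Write $\delta\odot v=(\delta v^\intercal+v\delta^\intercal)/2$, and define a linear map $A$ on symmetric $3\times3$ matrices by

$$A(\delta\odot v)=N\,D^2B(p)(\delta,v),\qquad K=\ker A. \tag{A.1}$$

Then $\dim K\ge2$. Since $N\,DB(p)=0$, a change of position coordinates changes $K$ only by congruence.

The middle eigenvalue is a continuous odd function on the unit sphere of $K$, so it vanishes at some $S\ne0$. This matrix has the form $yy^\intercal-ww^\intercal=(y+w)\odot(y-w)$. Consequently

$$\delta\odot v\in K\quad\text{for some }\delta\ne0,\ v\ne0. \tag{A.2}$$

**Proof of Proposition 2.** We have

$$Dh(p,v)(\delta,a)=D^2B(p)(\delta,v)+DB(p)a.$$

If $DB(p)$ is not injective, this has a kernel for every $v$. Otherwise (A.2) provides $v\ne0$ for which it has a kernel. Take $p$ in the interior of $\Omega$, scale $v$ so that $v_{\min}<|v|<v_{\max}$, and let $e$ be a unit kernel vector at $x=(p,v)$. The even Taylor terms cancel in $h(x+\epsilon e)-h(x-\epsilon e)$, which is therefore $O(\epsilon^3)$. Hence $\omega(C\epsilon^3)\ge2\epsilon$ for some $C>0$ and all small $\epsilon>0$. ∎

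### A.2 Derivation of the results in Sec. 4.2

**Lemma 1.** *Let $Q,Q'$ be strictly positive monic quadratics in a real variable $s$, and let $s_0\le s_1<s_2<s_3<s_4$. Suppose that*

$$F(s_i)+F(s_0)=0,\qquad i=1,\dots,4.$$

*(i) If $F=P/Q^{3/2}$ with $P$ a polynomial of degree at most three, then $P=0$.*

*(ii) If $F=\ell/\sqrt Q-\ell'/\sqrt{Q'}$ with $\ell,\ell'$ affine, then either $\ell=\ell'=0$ or $(Q,\ell)=(Q',\ell')$.*

**Proof.** Homogenise the polynomials. Then $F$ becomes a smooth odd function of $y\in\mathbb R^2\setminus\{0\}$, homogeneous of degree zero, with $F(s,1)=F(s)$. By oddness it takes the same value at

$$(s_1,1),\quad(s_2,1),\quad(s_3,1),\quad(s_4,1),\quad-(s_0,1).$$

These five directions are distinct and lie in a closed half-plane. By Rolle's theorem, the angular derivative of $F$ vanishes on four distinct lines through the origin. Euler's identity gives $\nabla F=\tilde F\cdot(y_2,-y_1)$, where $\tilde F$ is odd, homogeneous of degree $-2$, and satisfies $\tilde F(s,1)=dF/ds$. So $\tilde F$ vanishes on those four lines.

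(i) On differentiating, the terms of degree four in the numerator cancel, and $\tilde F=\tilde P/Q^{5/2}$ with $\tilde P$ a binary cubic form. Hence $\tilde P=0$. Then $F$ is constant and odd, so it is zero.

(ii) In the same way, $\tilde F=\lambda/Q^{3/2}-\lambda'/Q'^{3/2}$ for linear forms $\lambda,\lambda'$. Here $\lambda=0$ only if $\ell=0$, since an odd constant is zero, and likewise for $\lambda'$.

Suppose that $\lambda,\lambda'$ are independent. Each of the four lines contains a point where $(\lambda,\lambda')=(1,u)$ with $u>0$, and at that point $u^{2/3}Q-Q'=0$. On the line $\lambda=1$, both $Q$ and $Q'$ are quadratics in $u$. Write $Q=c_2u^2+c_1u+c_0$, where $c_2>0$ and $c_1^2<4c_0c_2$. Then

$$\frac{d^3}{du^3}\big(u^{2/3}Q-Q'\big)=\tfrac2{27}u^{-7/3}\,(40c_2u^2-5c_1u+4c_0)>0,$$

because $25c_1^2<640c_0c_2$. So there are at most three positive zeros, a contradiction.

Therefore $\lambda=c\lambda_0$ and $\lambda'=c'\lambda_0$ for some non-zero form $\lambda_0$, and $cQ^{-3/2}=c'Q'^{-3/2}$ on at least three lines. If $c=c'=0$, then $\ell=\ell'=0$. Otherwise $Q'=(c'/c)^{2/3}Q$ on three lines, hence everywhere. Both quadratics are monic, so $Q=Q'$ and $c=c'$. Then $\tilde F=0$, so $F=0$ and $\ell=\ell'$. ∎

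We also use the following fact on a line. If $aQ=m\ell$ with $a,m,\ell$ affine, then $a=0$ and $m\ell=0$, because $Q$ is irreducible over $\mathbb R$.

**Proof of Theorem 2.** Orient $G$ so that the transmitter comes first, at $s_0$. By (4) and Lemma 1(ii) there is no ghost pair. By (5) and Lemma 1(i), a kernel vector of $Dh$ satisfies $aQ=m\ell$. Since $\ell\ne0$, this gives $a=m=0$. ∎

**Proof of Theorem 3.** Suppose that $(Q,\ell)$ and $(Q',\ell')$ give the same shifts, with $\ell\ne0$, and put $F=f-f'$. Lemma 1(ii) on $L_1$, parametrised by arc length, shows that $\ell-\ell'$, $\ell(Q-Q')$ and $F$ all vanish on $L_1$. In particular $F(t)=0$, so by (4) $F$ vanishes at every site.

The line $L_2$ contains four distinct sites. Lemma 1(ii), with $s_0=s_1$, shows that $\ell-\ell'$ and $\ell(Q-Q')$ vanish on $L_2$ too. Hence $\ell=\ell'$ on $G$. The equation $F=0$ at the eighth receiver now shows that $\ell(Q-Q')$ vanishes there. This polynomial has degree at most two and vanishes on two lines and at a further point, so it is zero. Thus $Q=Q'$.

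For a kernel vector of $Dh$, apply Lemma 1(i) in the same order. The cubic $aQ-m\ell$ vanishes on $L_1$, then at every site, then on $L_2$. So $a$ and $m\ell$ vanish on both lines, and $a=0$. Then $m\ell$ also vanishes at the eighth receiver, which gives $m\ell=0$ and $m=0$. ∎

### A.3 Derivation of Theorem 4

With the notation of (A.1), put

$$\Phi_\epsilon(\delta,v)=\epsilon^{-1}N\,DB(p+\epsilon\delta)\,v.$$

This extends smoothly to $\epsilon=0$, with $\Phi_0(\delta,v)=A(\delta\odot v)$. A zero with $\epsilon,\delta,v$ all non-zero means that $DB(p+\epsilon\delta)v$ lies in the image of $DB(p)$, and so gives a ghost pair.

**Lemma 2.** *Let $DB(p)$ be injective and $\dim K=2$. Suppose that (i) the binary cubic $\det|_K$ has non-zero discriminant, or (ii) $K$ contains a definite matrix. Then no neighbourhood of $p$ is resolved.*

**Proof.** (i) Take $S=\delta\odot v$ from (A.2). It is a simple root of $\det|_K$, so $\operatorname{tr}(\operatorname{adj}(S)S_1)\ne0$ for some $S_1\in K$. Hence $\delta,v$ are independent and $\nu^\intercal S_1\nu\ne0$, where $\nu=\delta\times v$. The differential of $(\delta,v)\mapsto\delta\odot v$ has as its image the hyperplane $\{S':\nu^\intercal S'\nu=0\}$. Together with $K$, this spans all symmetric matrices. So $\Phi_0$ is a submersion at its zero $(\delta,v)$, and the zero persists for small $\epsilon$.

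(ii) Diagonalise $K$ by congruence. It then consists of the diagonal matrices satisfying one linear relation, whose coefficients take both signs. After permuting and scaling coordinates, the relation is $S_{11}-S_{22}+cS_{33}=0$. Take $\delta=(u,1)$ and $v=(w,1)$, with $u,w\in\mathbb R^2=\mathbb C$. Up to a linear isomorphism of $\mathbb R^4$,

$$\Phi_0=(u+w,\ uw+c).$$

This is a proper holomorphic map of $\mathbb C^2$ of degree two. By stability of the Brouwer degree on a large ball, $\Phi_\epsilon$ has a zero for small $\epsilon$. ∎

For a ground network, use $Q/2$ as the position coordinate. Tangent vectors are then elements of $\mathcal A$, and symmetric matrices are elements of $\mathcal P$, with $m\odot\ell$ represented by $m\ell$. Define $E_Q:\mathcal C\to\mathbb R^7$ by

$$E_Q(P)_i=P(r_i)\,Q(r_i)^{-3/2}+P(t)\,Q(t)^{-3/2}.$$

By (4) and (5), $DB(\ell)=E_Q(\ell Q)$ and $D^2B(m,\ell)=-E_Q(m\ell)$. When $DB$ is injective, it follows that

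$$K=\mathcal P\cap(Q\mathcal A+\ker E_Q), \tag{A.3}$$

and that $\dim K=2$ exactly when $E_Q$ is onto. Write $r=(X,Y)$. The space $K$ always contains $Q$, which is positive definite as a quadratic form in $(X,Y,1)$.

**Part 1.** We first give one instance of Lemma 2(i). Let $Q=X^2+Y^2+1$ and $P=XQ+2Y$. As a quadratic in $Y$, $P$ is primitive and has non-square discriminant, so it is irreducible. Its real zero set is infinite. By Bézout's theorem, only multiples of $P$ in $\mathcal C$ vanish on that set, so seven of its points impose independent conditions on $\mathcal C$. Use them as receivers, with $t=r_1$. Then $\ker E_Q=\mathbb RP$, the map $DB$ is injective, and $K=\operatorname{span}(Q,2Y)$. The cubic $\det(xQ+2yY)=x(x^2-y^2)$ has distinct roots.

For a general network, consider the $7\times9$ matrix of $(S,a)\mapsto D^2B(p)(S)+DB(p)a$ in Cartesian coordinates. Fix a $7\times7$ minor that is non-zero in the instance above. Cramer's rule gives kernel vectors $(S_1,a_1)$ and $(S_2,a_2)$, polynomial in the entries, which form a basis whenever that minor is non-zero. Let $\Delta$ be the product of the minor and the discriminant of $\det(xS_1+yS_2)$.

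The function $\Delta$ is real analytic and not identically zero on the connected set of pairs (network, $p$) with $p\notin\Sigma$. By Fubini's theorem, for almost every network, $\Delta\ne0$ at almost every $p$. At such a point $S_1,S_2$ are independent, so $DB(p)$ is injective and $K=\operatorname{span}(S_1,S_2)$. Lemma 2(i) applies.

**Part 2.** Suppose that an open set $U\subset\mathbb H$ is resolved. Then $DB$ is injective on $U$, and the receivers are distinct by Proposition 1. By Lemma 2(ii), $E_Q$ is not onto at any point of $U$. Let $\mathcal C_\Sigma$ be the space of circular cubics vanishing on $\Sigma$.

*Step 1: every line or circle misses at least three sites.* Suppose that one with equation $\gamma\in c|r|^2+\mathcal A$ misses at most two. Choose $\ell\ne0$ vanishing at the missed sites, take $Q$ in $U$, and set

$$Q'=(1-c\epsilon)Q+\epsilon\gamma,\qquad \ell'=\sqrt{1-c\epsilon}\;\ell.$$

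Then $f=f'$ on $\Sigma$. For small $\epsilon\ne0$ this is a ghost pair in $U$.

*Step 2: $\dim\mathcal C_\Sigma\ge2$.* The map $E_Q$ is evaluation on $\Sigma$ followed by a surjection $\mathbb R^\Sigma\to\mathbb R^7$. If $|\Sigma|=7$, evaluation therefore has rank at most six.

If $|\Sigma|=8$, the kernel of the surjection is spanned by

$$(-|p-t|^3,\ |p-r_1|^3,\dots,|p-r_7|^3).$$

If evaluation had rank at least seven, its image would be a fixed hyperplane containing this vector for all $p\in U$. The resulting linear relation among the functions $|p-s|^3$, $s\in\Sigma$, would extend analytically to $\mathbb R^3\setminus\Sigma$. That is impossible, since each function fails to be smooth only at its own site. So the rank is again at most six.

*Step 3: independent $P_1,P_2\in\mathcal C_\Sigma$ are coprime as projective cubics.* Both pass through the circular points $(1:\pm i:0)$. Suppose that their greatest common divisor, which is real, is a line. The residual conics meet in at most four points. As there are at least seven sites, the line is not the line at infinity. It therefore misses the circular points, which account for two of the four. So it misses at most two sites, contrary to Step 1.

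If the divisor is a conic, the residual lines meet in one real point. The conic contains the circular points and all sites but at most one. Its finite real locus is then a circle or a line, again contrary to Step 1.

Bézout's theorem now gives $|\Sigma|+2\le9$. Hence $|\Sigma|=7$, so $t$ is one of the receivers. Moreover, $P_1$ and $P_2$ meet transversally at each site and have no other finite common zero.

**Part 3.** Suppose that $\mathbb H$ is resolved, and put the origin at a site. By Part 2, $\ker E_Q=\mathcal C_\Sigma$, and no non-zero member of this space has zero gradient at the origin. So it has a basis

$$P_j=|r|^2a_j+R_j,\qquad j=1,2,$$

where the $a_j$ are linear forms and $R_1-X$, $R_2-Y$ are quadratic forms. By (A.3),

$$K=\operatorname{span}(Q,\ P_1-a_1Q,\ P_2-a_2Q).$$

This span is three-dimensional and varies smoothly near the boundary point $Q=|r|^2$, where it equals $\operatorname{span}(|r|^2,R_1,R_2)$.

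For a unit vector $u\in\mathbb R^2$, take $\delta=1+b\cdot r$ and $v=c+u\cdot r$. The condition $\delta v\in K$ is a system of three equations in $(b,c)\in\mathbb R^3$. At $Q=|r|^2$, the constant term forces $c=0$. The remaining condition is that $(b\cdot r)(u\cdot r)$ equal the quadratic part of $u_1R_1+u_2R_2$, modulo $|r|^2$.

Since $|r|^2$ has no real linear factor, $b\mapsto(b\cdot r)(u\cdot r)$ is an isomorphism onto the quadratic forms modulo $|r|^2$. So the system has a unique solution, and the same reasoning shows that its Jacobian is invertible. By the implicit function theorem and compactness, these nondegenerate solutions persist, for all $u$, at $Q=|r|^2+\zeta^2$ for some small $\zeta>0$.

At this position $A$ has rank three. Choose coordinates in $\mathbb R^4$ so that the fourth component of $\Phi_0$ is identically zero. By the implicit function theorem again, for small $\epsilon\ne0$ the first three components of $\Phi_\epsilon$ vanish along a continuous, locally unique curve $(b(u),c(u))$. Since $\Phi_\epsilon$ is linear in $v$, uniqueness gives $b(-u)=b(u)$ and $c(-u)=-c(u)$. Along this curve the fourth component is a continuous odd function of $u$, so it has a zero. This gives a ghost pair in $\mathbb H$, a contradiction. ∎

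### A.4 Derivation of Theorem 5

The position $(0,0,1)$ corresponds to $Q_0=1+|r|^2$. Let $\Lambda$ sum a function over the sites (6), with weight $45$ at the centre, $1$ at each outer vertex and $-16$ at each inner vertex. Then $\Lambda(1)=\Lambda(|r|^2)=0$. By threefold symmetry, $\Lambda$ also annihilates $r$, $r^2$, $|r|^2r$ and their conjugates. Therefore

$$\Lambda(P)=0\qquad\text{for all }P\in\mathcal C. \tag{A.4}$$

**Lemma 3.** *If $m,\ell,a\in\mathcal A$, with $m$ and $\ell$ non-zero, satisfy $aQ_0=m\ell$ on $\Sigma$, then $\Lambda(am^2/Q_0)\ne0$.*

**Proof.** Put

$$\beta=-\tfrac{4i}3\sin15^\circ,\qquad \tau=\tfrac12+i\tau_2,\qquad \tau_2=\tfrac3{10}\cot15^\circ.$$

Then $|\beta|^2=\frac49(2-\sqrt3)<\frac18$ and $\tau_2=\frac3{10}(2+\sqrt3)>1.1$. The ratio $\bar r^2/r$ equals $2e^{-i\pi/12}$ on the outer triangle and $\frac12e^{i\pi/12}$ on the inner one. Substitution gives

$$\tau Q_0\,r=r+\bar r^2/\beta\qquad\text{on }\Sigma. \tag{A.5}$$

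No non-zero polynomial of degree at most two vanishes on $\Sigma$. Indeed, under rotation by $120^\circ$ such polynomials split into the spans of $\{1,|r|^2\}$, $\{r,\bar r^2\}$ and $\{\bar r,r^2\}$, and each pair is independent on $\Sigma$.

Write $m=m_0+m_1r+\bar m_1\bar r$ with $m_0$ real, and similarly for $\ell$ and $a$. Use (A.5) to reduce $aQ_0$ to degree two, and compare coefficients with $m\ell$:

$$a_0=m_0\ell_0=2\operatorname{Re}(\bar m_1\ell_1),\qquad a_1=\tau(m_0\ell_1+\ell_0m_1)=\tau\beta\,\bar m_1\bar\ell_1. \tag{A.6}$$

If $m_1\ell_1=0$, then $a=0$ and $m\ell=0$, which is excluded. So we may rescale to $|m_1|=|\ell_1|=1$. Put $\eta=\bar m_1\ell_1=\eta_1+i\eta_2$. Taking moduli in (A.6) gives

$$m_0^2+\ell_0^2+m_0^2\ell_0^2=|\beta|^2.$$

Hence $4|\eta_1|=2|m_0\ell_0|\le|\beta|^2<\frac18$, and so $|\eta_2|>0.99$.

Let $\mu=\Lambda(|r|^2/Q_0)=-36/5$. Since $\Lambda(1)=0$, we have $\Lambda(1/Q_0)=-\mu$. Multiplying (A.5) by $\bar r/Q_0$ gives $\Lambda(\bar r^3/Q_0)=-\beta\mu$, and conjugation gives the value for $r^3$. All other monomials of degree at most three contribute zero by symmetry. Therefore

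$$\mu^{-1}\Lambda(am^2/Q_0)=a_0(2-m_0^2)+4m_0\operatorname{Re}(a_1\bar m_1)-2\operatorname{Re}(\beta\bar a_1\bar m_1^2).$$

By (A.6), $a_0=m_0\ell_0=2\eta_1$, $a_1\bar m_1=\tau(m_0\eta+\ell_0)$ and $\beta\bar a_1\bar m_1^2=|\beta|^2\bar\tau\eta$. Substituting,

$$\mu^{-1}\Lambda(am^2/Q_0)=(8-|\beta|^2)\,\eta_1-(4m_0^2+2|\beta|^2)\,\tau_2\eta_2.$$

The first term has modulus at most $2|\beta|^2$. The second has modulus greater than $2|\beta|^2$, because $\tau_2|\eta_2|>1$. Their difference is therefore non-zero. ∎

**Proof of Theorem 5.** Suppose that no ball and constant exist. Then there is a sequence of pairs $x\ne x'$, whose index we omit, with positions tending to $(0,0,1)$ and

$$v_{\min}\le|v|\le v_{\max},\qquad|v'|\le v_{\max},\qquad|h(x)-h(x')|=o(|x-x'|^3).$$

Since $t$ is a receiver, (4) shows that $F=f-f'$ is $o(|x-x'|^3)$ on $\Sigma$. Along a subsequence, $\ell$ and $\ell'$ converge. Their limits agree on $\Sigma$, so both equal some $\ell_*\ne0$.

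Let $\epsilon=|x-x'|$, which tends to zero. Along a further subsequence,

$$\Big(\frac{Q-Q'}{2\epsilon},\ \frac{\ell-\ell'}{\epsilon}\Big)\to(m,a)\ne0.$$

Since $F/\epsilon\to0$ on $\Sigma$, (5) gives $aQ_0=m\ell_*$ on $\Sigma$. In particular $m\ne0$, as otherwise $a=0$ too.

With $D=\sqrt Q$ and $D'=\sqrt{Q'}$, we have the identity

$$DD'(D+D')F=\Big[\ell Q'-\ell'Q+\tfrac12(\ell-\ell')(Q+Q')\Big]-\tfrac12(\ell-\ell')(D-D')^2.$$

The bracket is a circular cubic, so $\Lambda$ annihilates it by (A.4). Apply $\Lambda$ and divide by $\epsilon^3$. The left side tends to zero, while $(D-D')/\epsilon\to m/\sqrt{Q_0}$. Hence $\Lambda(am^2/Q_0)=0$, contradicting Lemma 3. ∎
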